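\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tcp}{\tau^{\rm cvx}_{\rm pre}}
\newcommand{\tca}{\tau^{\rm cvx}_{\rm ad}}
\newcommand{\tmp}{\tau^{\rm mon}_{\rm pre}}
\newcommand{\tma}{\tau^{\rm mon}_{\rm ad}}
\DeclareMathOperator{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dom}{\mathbf{dom}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Av}{Av}

\title{An adaptive update order can speed up deterministic\\ proximal splitting by a polynomial factor}
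\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a deterministic splitting method can gain from the order of its proximal calls. The problem is to minimize $\sum_{i=1}^m f_i(x_i)+\sum_j g_j((Ax)_j)$ for a known matrix $A$. A call returns a proximal point and the function value there, the cost is the number of calls to the $f_i$, and performance is the dimension-free worst case of the primal--dual gap. For an explicit family of incidence matrices and budgets of order at least $m^{7/6}\log m$, we construct a method that chooses its order from the answers it has received. Its rate is better, by a factor of order $m^{1/12}$, than that of every deterministic method with a prescribed order, and is optimal among deterministic methods up to a constant. The gain requires convex functions as well as adaptivity. For every $A$ and every budget of at least $2m$ calls, prescribed orders for convex problems and arbitrary adaptive orders for monotone inclusions have the same optimal rate up to a factor $\mathcal O(\log^{3/2}m)$. We identify this rate with a weighted norm of $A$.
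\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2010):} 65K05 $\cdot$ 68Q25 $\cdot$ 90C25

\section{Introduction}

This paper concerns proximal splitting for the separable problem
\begin{equation}\label{eq:prob}
\underset{x_1,\dots,x_m\in\R^n}{\text{minimize}}\quad \sum_{i=1}^m f_i(x_i)+\sum_{j=1}^r g_j\Big(\sum_{i=1}^m A_{ji}x_i\Big),
\end{equation}
where the $f_i$ and $g_j$ are closed convex proper (CCP) and the matrix $A\in\R^{r\times m}$ is known. Write $f(x)=\sum_if_i(x_i)$ and $g^*(u)=\sum_jg_j^*(u_j)$. The standard method is the primal--dual hybrid gradient iteration \cite{CP11}
\begin{equation}\label{eq:pdhg}\tag{PDHG}
\begin{split}
x^{k+1}&=\prox_{\gamma f}(x^k-\gamma A^Tu^k)\\
u^{k+1}&=\prox_{\omega g^*}(u^k+\omega A(2x^{k+1}-x^k)),
\end{split}
\end{equation}
which contains Douglas--Rachford splitting as the case $A=I$, $\gamma\omega=1$. After $K$ passes over the functions, its ergodic primal--dual gap is $\mathcal O(\|A\|/K)$ times a squared initial distance.

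Nothing in \eqref{eq:prob} dictates the order in which the $m+r$ proximal operators are called. Nguyen, Suh, Jiang, and Ma \cite{NSJM25} showed that order can affect a worst-case rate. One ordering of Davis--Yin splitting has the exact gap rate $1/(K+1)$, while the other is strictly slower, with rate at most $1/K$. That difference amounts to one iteration, and it concerns two specific algorithms. It leads to a broader question: how much can \emph{any} deterministic method gain from its order, especially if it chooses the order while it runs?

Known results suggest that adaptivity should gain little. A method does not know what a block will answer until it pays for the call, and an adversary can give uninformative answers to whichever blocks are selected. For a plain sum of Lipschitz convex functions, this reasoning proves that adaptive selection gains at most a constant factor \cite{WS16}. We show that the same conclusion holds for monotone inclusions with any coupling matrix, up to logarithms, and that it is false for convex optimization.

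\paragraph{Contributions.}
All results concern deterministic methods, count calls to the $f_i$, and take the worst case over the dimension $n$. In the convex case, a call also returns a function value.
\begin{itemize}
\item For the point--line incidence matrix of $\mathbb F_q^6$, where $m=q^6$, we give a method with an adaptive order whose rate after $K\ge20q\ln q$ passes is at most $17\|A\|/(\sqrt q\,K)$. No method improves on this by more than a constant factor.
\item For the same matrix, every method with a prescribed order has rate at least $\|A\|/(64K)$, whatever its step sizes, query points, memory, and output. The same bound holds for adaptive orders when the subdifferentials are replaced by maximal monotone operators. Thus convex problems can be polynomially easier to split than monotone inclusions.
\item For every matrix and budget $N\ge2m$, we determine the optimal rate of prescribed orders, and of adaptive orders for monotone inclusions, up to a factor $\mathcal O(\log^{3/2}m)$. Calling each block periodically, at a suitable frequency, attains it.
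\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:bg} fixes the model, reviews earlier work, and states the two main theorems. Section~\ref{sec:method} constructs and analyzes the adaptive method. Section~\ref{sec:lower} gives the worst-case examples, treats arbitrary matrices, and compares the settings. Section~\ref{sec:end} lists open questions.

\section{Background material and prior work}\label{sec:bg}

\subsection{Basic concepts and notation}

We use standard facts on convex functions and monotone operators from \cite{BC17}. Matrices act blockwise, so $(Ax)_j=\sum_iA_{ji}x_i\in\R^n$. Norms are Euclidean or spectral. We write $A_i$ for column $i$ of $A$, and $A_I$ for the submatrix of columns in $I$. The Lagrangian of \eqref{eq:prob} and the associated skew-symmetric matrix are
\[
\cL(x,u)=f(x)+\ip{u}{Ax}-g^*(u),\qquad S=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix}.
\]
The vector $z=(x,u)$ has $m$ \emph{primal} and $r$ \emph{dual blocks} $z_b\in\R^n$. Let $F_b$ be the function $f_i$ or $g_j^*$ attached to block $b$. Saddle points of $\cL$ are the solutions of
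\begin{equation}\label{eq:incl}
0\in\cT_b(z_b)+(Sz)_b,\qquad b=1,\dots,m+r,
\end{equation}
with $\cT_b=\partial F_b$. In the \emph{monotone} version of the problem, the $\cT_b$ are arbitrary maximal monotone operators. In both versions we assume that \eqref{eq:incl} has a solution.

\subsection{Oracle model and performance measures}

A \emph{call} specifies a block $b$, a point $y\in\R^n$, and a step size $\gamma>0$. It returns $(I+\gamma\cT_b)^{-1}(y)$. In the convex version this point is $\prox_{\gamma F_b}(y)$, and the value of $F_b$ there is returned too. Calls to $g_j$ and to $g_j^*$ are equivalent, by the Moreau and Fenchel identities.

A \emph{method} is a deterministic rule, defined for every $n$, that selects each call and the output $\hat z=(\hat x,\hat u)$ as arbitrary functions of $A$ and of earlier answers. It has \emph{budget} $N$ if it makes at most $N$ calls to primal blocks. Its number of dual calls is bounded by a constant that is arbitrary but independent of $n$. (Section~\ref{sec:disc} shows that the separation persists if all calls are counted.) The order is \emph{prescribed} if the sequence of blocks does not depend on the answers. Query points and step sizes may still depend on them.

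We adopt the performance measure of \cite{NSJM25}. Given $z^0=(x^0,u^0)$ and $\alpha>0$, let $D_0(z)=\alpha^{-1}\|x-x^0\|^2+\alpha\|u-u^0\|^2$. A method has \emph{rate} $\tau$ if, for every $n$ and every instance,
\begin{equation}\label{eq:rate}
\cL(\hat x,u)-\cL(x,\hat u)\le\tau D_0(z)\qquad\text{for all }x\in\dom f,\ u\in\dom g^*.
\end{equation}
For monotone inclusions we require instead
\begin{equation}\label{eq:ratemon}
\ip{a+Sz}{\hat z-z}\le\tau D_0(z)\qquad\text{whenever }a_b\in\cT_b(z_b)\text{ for all }b.
\end{equation}
For subdifferentials, \eqref{eq:rate} implies \eqref{eq:ratemon}. All our lower bounds are proved for the weaker requirement \eqref{eq:ratemon}, so the comparison below does not depend on this difference. Translating the variables, adding linear terms, and rescaling $(x,u)$ reduce everything to $z^0=0$ and $\alpha=1$. We assume this from now on, so $D_0(z)=\|z\|^2$.

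For given $A$ and $N$, let $\tcp,\tca,\tmp,\tma$ be the infima of the achievable rates. Superscripts distinguish the convex and monotone versions. The subscript ``pre'' restricts to prescribed orders, while ``ad'' allows all methods.

\subsection{Update orders in splitting methods}

\paragraph{Prescribed and greedy orders.}
Swapping the operators in Douglas--Rachford splitting is studied in \cite{BM16,YY17}, and its effect on exact rates in \cite{NSJM25}. Sun and Ye \cite{SY21} proved a polynomial gap between cyclic and randomized coordinate descent. The Gauss--Southwell rule can outperform random selection \cite{NSLFK15}, but it inspects all coordinates before selecting one. Projective splitting admits very general orders \cite{CE18}, and a greedy selection heuristic for it appears in \cite{JE22}. These results concern particular algorithms.

\paragraph{Lower bounds.}
The closest result that we know is due to Woodworth and Srebro \cite{WS16}. Their deterministic lower bound for sums of Lipschitz convex functions allows proximal calls, function values, and adaptive selection. It is matched, up to a constant, by calling all the functions in turn. For two affine subspaces, exact bounds allowing adaptive selection are given in \cite{HGLBY}. The bounds of \cite{OX21} count products with an unknown matrix, whereas our $A$ is known. Our examples use the resisting-oracle technique of \cite{NY83} and Spingarn's partial inverse \cite{Spi83}.

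\paragraph{Randomized methods.}
Sampling blocks can replace $\|A\|$ by a norm of the sampled columns \cite{CERS18,ZX17}. Those guarantees rely on the instance being fixed independently of the sample. Our iteration is a form of the stochastic PDHG method of \cite{CERS18}. We also borrow averaging weights in the style of \cite{FR15}, stored first-order information as in \cite{DBL14}, and the treatment of a supremum of noise terms from \cite{AFC22,NJLS09}. The sampling is then removed by the method of conditional expectations \cite{AS16}. The new ingredient is an output rule, tied to the geometry of $A$, that makes every noise term computable before the sampled blocks are called.

\subsection{Preview of the established rates}

\begin{theorem}[Separation]\label{thm:sep}
Let $q$ be a prime power, let $A$ be the incidence matrix of Section~\ref{sec:matrix}, and let $m=q^6$. If $K:=N/m\ge20q\ln q$, then
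\[
\frac{\|A\|}{4\sqrt q\,K}\le\tca\le\frac{17\|A\|}{\sqrt q\,K},
\qquad\qquad
\frac{\|A\|}{64K}\le\tcp,\ \tmp,\ \tma\le\frac{2\|A\|}{K}.
\]
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
&Prescribed order&Adaptive order\\
\midrule
Monotone inclusions&$\Theta(\|A\|/K)$&$\Theta(\|A\|/K)$\\
Convex optimization&$\Theta(\|A\|/K)$&$\Theta(m^{-1/12}\|A\|/K)$\\
\bottomrule
\end{tabular}
\caption{Optimal deterministic rates in the setting of Theorem~\ref{thm:sep}.}
\end{table}

For a general matrix, define
\[
\Gamma(A):=\inf_{\nu_1,\dots,\nu_m>0}\Big(\sum_{i=1}^m\nu_i\Big)\,\|A\diag(\nu)^{-1}\|\ \le\ m\|A\|,\qquad L_m:=\log_2(2m).
\]
The numbers $\nu_i$ will be the frequencies with which the $f_i$ are called.

\begin{theorem}[Arbitrary coupling]\label{thm:gen}
For every $A\ne0$ and $N\ge2m$,
\[
\frac{\Gamma(A)}{256L_m^{3/2}N}\le\tcp,\ \tmp,\ \tma\le\frac{2\Gamma(A)}{N},
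\qquad\qquad
\tca\ge\frac1{4N}\sum_{i=1}^m\|A_i\|.
\]
\end{theorem}

\section{Convergence analysis of a method with adaptive order}\label{sec:method}

\subsection{The coupling matrix}\label{sec:matrix}

Index the columns of $A$ by the $m=q^6$ points of $\mathbb F_q^6$ and the rows by its affine lines. Set $A_{ji}=1$ if point $i$ lies on line $j$, and $A_{ji}=0$ otherwise. Each line has $q$ points and each point lies on $\Delta$ lines, where
\[
\Delta:=\frac{q^6-1}{q-1}\ge\max\{q^5,63\}.\qquad\text{We also set}\qquad
\theta:=\frac{1-1/\Delta}{q}<\frac12,\quad p:=\frac\theta q<\frac14 .
\]
For an affine hyperplane $H$, let $\chi_i$ indicate that point $i$ lies in $H$, and let $\chi_j'$ indicate that line $j$ is contained in $H$. Put
\[
P_H=\diag(\chi_i),\qquad Q_H=\diag(\chi_j'),\qquad B_H=A^TQ_H-\theta P_HA^T .
\]
The symbol $\E$ denotes the uniform average over all affine hyperplanes.

\begin{lemma}\label{lem:geo}
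\begin{enumerate}
\item[(a)] $\|A\|^2=q\Delta$ and $\|AP_H\|^2\le2\Delta$. If $\sum_ih_i=0$, then $\|Ah\|^2\le\Delta\|h\|^2$.
\item[(b)] $\E\chi_i=1/q$ and $\E\chi_j'=p$.
\item[(c)] $P_HB_H=B_H$, $\E B_H=0$, and $\E\|B_He\|^2\le\theta\|e\|^2$ for all $e\in(\R^n)^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two points determine one line, so $A^TA=(\Delta-1)I+\mathbf 1\mathbf 1^T$. Together with $m-1=(q-1)\Delta$ and $|H|=q^5\le\Delta$, this gives (a).

A hyperplane through $i$ contains $(q^5-1)/(q-1)=\theta\Delta$ of the lines through $i$. Part (b) follows by symmetry, and it implies $\E B_H=0$. Next,
\[
(B_He)_i=\chi_i\sum_{j\ni i}(\chi_j'-\theta)e_j ,
\]
so $P_HB_H=B_H$. Condition on $i\in H$. The $\Delta$ indicators $\chi_j'$ with $j\ni i$ have mean $\theta$ and a constant sum. Their pairwise covariances are equal, because the linear group is transitive on ordered pairs of distinct lines through the origin. Their covariance matrix is therefore $c(I-\mathbf 1\mathbf 1^T/\Delta)$, with $c=\theta(1-\theta)/(1-1/\Delta)\le\theta$. Hence $\E\|(B_He)_i\|^2\le(\theta/q)\sum_{j\ni i}\|e_j\|^2$. Summing over $i$ counts each line $q$ times and proves (c).
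\end{proof}

\subsection{The method and its worst-case rate}

The dual and primal step sizes are
\begin{equation}\label{eq:steps}
\begin{gathered}
\omega_1=\gamma_1=\frac1{2\sqrt{q\Delta}},\qquad \omega_2=p\,\omega_1,\qquad \bar\omega=\frac1{q\sqrt{8\Delta}},\\
\omega_{t+1}=\min\{\bar\omega,\ \omega_t\sqrt{1+p/2}\},\qquad\gamma_t=q\omega_t\qquad(t\ge2).
\end{gathered}
\end{equation}
Since $p<q^{-2}$, we have $\omega_t\le\bar\omega$ for all $t\ge2$. Start from $x^0=0$, $u^0=0$, $\delta^0=0$, $\gamma_0=0$. For $t=1,\dots,T$, where $T\ge2$, compute
\begin{equation}\label{eq:alg}
\begin{split}
u^t&=\prox_{\omega_tg^*}(u^{t-1}+\omega_tAx^{t-1}+\gamma_{t-1}A\delta^{t-1}),\\
x_i^t&=\begin{cases}\prox_{\gamma_tf_i}(x_i^{t-1}-\gamma_t(A^Tu^t)_i)&i\in H_t,\\ x_i^{t-1}&i\notin H_t,\end{cases}
\qquad\quad\delta^t=x^t-x^{t-1}.
\end{split}
\end{equation}
Here $H_1$ is the set of all points. For $t\ge2$, $H_t$ is a hyperplane, chosen after $u^t$ has been computed by the rule \eqref{eq:rule} below.

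\paragraph{Memory.}
A call to $f_i$ at iteration $t$ provides the affine minorant
\[
\varphi_i^t(x_i)=f_i(x_i^t)+\ip{-\delta_i^t/\gamma_t-(A^Tu^t)_i}{x_i-x_i^t}\le f_i(x_i).
\]
The method stores a dual point $v^t$ and affine minorants $\ell_i^t\le f_i$. It sets $v^1=u^1$ and $\ell_i^1=\varphi_i^1$. For $t\ge2$, with the indicators of $H_t$, it sets
\begin{equation}\label{eq:mem}
v_j^t=v_j^{t-1}+\chi_j'(u_j^t-v_j^{t-1}),\qquad
\ell_i^t=\ell_i^{t-1}+\theta\chi_i(\varphi_i^t-\ell_i^{t-1}).
\end{equation}
Thus $u_j^t$ is recorded only when the whole line $j$ is about to be called. The function
\[
Y_t(x)=\sum_i\ell_i^t(x_i)+\ip{v^t}{Ax}-g^*(v^t)
\]
is an affine minorant of $\cL(\cdot,v^t)$. We denote its gradient by $\rho^t$.

\paragraph{Output.}
Let $W=\sum_{t=1}^T\omega_t$. For a sequence $(s^t)$ and $\pi\in\{1/q,p\}$, define
\[
\Av_\pi(s)=\frac1W\Big(\omega_1s^1+\sum_{t=2}^T\omega_t\Big[s^{t-1}+\frac{s^t-s^{t-1}}\pi\Big]\Big).
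\]
This is a convex combination of $s^1,\dots,s^T$, because $\omega_2=p\omega_1\le\pi\omega_1$ and $(1-\pi)\omega_{t+1}\le\omega_t$ for $t\ge2$. The output is $\hat x=\Av_{1/q}(x)$ and $\hat u=\Av_p(v)$.

\paragraph{Selection rule.}
For $t\ge2$ let $e^t=u^t-v^{t-1}$. For each candidate hyperplane $H$, define
\begin{align*}
\cN_t^H(x)&=\sum_i(q\chi_i-1)\big[\ell_i^{t-1}(x_i)-f_i(x_i^{t-1})+\ip{(A^Tu^t)_i}{x_i-x_i^{t-1}}\big]\\
&\quad-\sum_j(\chi_j'/p-1)\big[\ip{e_j^t}{(Ax)_j}-g_j^*(u_j^t)+g_j^*(v_j^{t-1})\big],\\
R_t^H&=\|\rho^{t-1}\|^2-\theta\|P_H\rho^{t-1}\|^2+2\ip{\rho^{t-1}}{B_He^t}+2\|B_He^t\|^2 .
\end{align*}
The function $\cN_t^H$ is affine, and $\E\cN_t^H=0$ by Lemma~\ref{lem:geo}(b). Write $\cN_s=\cN_s^{H_s}$. The method selects the first hyperplane, in a fixed list, that minimizes
\begin{equation}\label{eq:rule}
J_t(H)=\max_x\Big\{\sum_{s=2}^{t-1}\omega_s\cN_s(x)+\omega_t\cN_t^H(x)-\frac52\|x\|^2\Big\}
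+\frac{q\,\omega_{t+1}^2}{5p}R_t^H+\frac p8\|(I-Q_H)e^t\|^2 .
\end{equation}
The maximum has a closed form: if the affine part is $c+\ip{h}{x}$, it equals $c+\|h\|^2/10$. Every quantity in \eqref{eq:rule} comes from answers already received, so evaluating $J_t$ requires no call.

The analysis rests on two inequalities. Let $Z_T=\sum_{t=1}^T(\|\delta^t\|^2+\|u^t-u^{t-1}\|^2)$.

\begin{proposition}\label{prop:gap}
For any hyperplanes $H_2,\dots,H_T$ and all $x\in\dom f$, $u\in\dom g^*$,
\[
W\big(\cL(\hat x,u)-\cL(x,\hat u)\big)\le\frac12\|x\|^2+\frac12\|u\|^2-\frac14Z_T+\sum_{t=2}^T\omega_t\cN_t(x).
\]
\end{proposition}

\begin{proposition}\label{prop:noise}
Under the rule \eqref{eq:rule}, $\sum_{t=2}^T\omega_t\cN_t(x)\le\frac52\|x\|^2+\frac14Z_T$ for all $x$.
\end{proposition}

We first derive the rate from them.

\begin{theorem}[Convergence of the adaptive method]\label{thm:conv}
The method \eqref{eq:steps}--\eqref{eq:rule} has rate $3/W$. If $K=N/m\ge20q\ln q$ and $T=1+\lfloor(N-m)/q^5\rfloor$, it has budget $N$ and rate at most $17\sqrt\Delta/K=17\|A\|/(\sqrt q\,K)$.
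\end{theorem}
\begin{proof}
Adding the two propositions gives the rate $3/W$. The number of primal calls is $m+(T-1)q^5\le N$, and $T\ge qK-q$. We have $(\bar\omega/\omega_2)^2=1/(2qp^2)\le q^3$, and $\ln(1+p/2)\ge0.47p\ge0.46q^{-2}$. Hence $\omega_t=\bar\omega$ for $t\ge2+7q^2\ln q$. It follows that
\[
W\ge\bar\omega(T-2-7q^2\ln q)\ge q\bar\omega(K-2-7q\ln q)\ge\frac{q\bar\omega K}2=\frac K{2\sqrt{8\Delta}} .
\]
Finally, $6\sqrt8<17$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Convexity, concavity, and $Y_t\le\cL(\cdot,v^t)$ give
\[
W\big(\cL(\hat x,u)-\cL(x,\hat u)\big)\le W\Av_{1/q}\big(\cL(x^t,u)\big)-W\Av_p\big(Y_t(x)\big)=\sum_{t=1}^TG_t ,
\]
where $G_t$ collects the terms carrying the factor $\omega_t$. For $t\ge2$, equation \eqref{eq:mem} and $\theta/p=q$ yield
\begin{align*}
\frac{G_t}{\omega_t}&=\sum_i(1-q\chi_i)\big[f_i(x_i^{t-1})-\ell_i^{t-1}(x_i)\big]+q\sum_{i\in H_t}\big[f_i(x_i^t)-\varphi_i^t(x_i)\big]\\
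&\quad+\ip{u}{A(x^{t-1}+q\delta^t)}-g^*(u)-\ip{u^t}{Ax}+g^*(u^t)\\
&\quad-\sum_j(\chi_j'/p-1)\big[\ip{e_j^t}{(Ax)_j}-g_j^*(u_j^t)+g_j^*(v_j^{t-1})\big].
\end{align*}
By the definition of $\varphi_i^t$, the second sum, including its factor $q$, equals
\[
\frac{\ip{\delta^t}{x-x^t}}{\omega_t}+\ip{u^t}{A(x-x^{t-1}-q\delta^t)}+\sum_i(q\chi_i-1)\ip{(A^Tu^t)_i}{x_i-x_i^{t-1}} .
\]
Therefore
\begin{equation}\label{eq:Gt}
G_t=\ip{\delta^t}{x-x^t}+\omega_t\big[g^*(u^t)-g^*(u)\big]+\ip{u-u^t}{\omega_tAx^{t-1}+\gamma_tA\delta^t}+\omega_t\cN_t(x).
\end{equation}
Expanding $G_1=\omega_1[\cL(x^1,u)-Y_1(x)]$ gives \eqref{eq:Gt} for $t=1$ too, with $\cN_1=0$. The dual update implies
\[
\omega_t\big[g^*(u^t)-g^*(u)\big]\le\ip{u^{t-1}-u^t+\omega_tAx^{t-1}+\gamma_{t-1}A\delta^{t-1}}{u^t-u}.
\]
Inserting this into \eqref{eq:Gt}, we obtain
\[
G_t\le\ip{\delta^t}{x-x^t}+\ip{u^t-u^{t-1}}{u-u^t}+\ip{u-u^t}{\gamma_tA\delta^t-\gamma_{t-1}A\delta^{t-1}}+\omega_t\cN_t(x).
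\]
Summed over $t$, the first two terms give $\frac12(\|x\|^2+\|u\|^2-\|x-x^T\|^2-\|u-u^T\|^2-Z_T)$. The third gives
\[
\ip{u-u^T}{\gamma_TA\delta^T}+\sum_{t=2}^T\ip{u^t-u^{t-1}}{\gamma_{t-1}A\delta^{t-1}} .
\]
Lemma~\ref{lem:geo}(a) and \eqref{eq:steps} show that $\gamma_t\|A\delta^t\|\le\frac12\|\delta^t\|$ for all $t$. So the last expression is at most $\frac14\|u-u^T\|^2+\frac14Z_T$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Define
\[
M_t=\max_x\Big\{\sum_{s=2}^t\omega_s\cN_s(x)-\frac52\|x\|^2\Big\},\qquad
\Phi_t=M_t+\frac{q\,\omega_{t+1}^2}{5p}\|\rho^t\|^2+\frac p8\|u^t-v^t\|^2 .
\]
We prove $\Phi_T\le Z_T/4$, which suffices. Since $\rho^1=-\delta^1/\omega_1$ and $v^1=u^1$, we have $\Phi_1=\theta\|\delta^1\|^2/5\le\|\delta^1\|^2/4$. Fix $t\ge2$ and abbreviate $\rho=\rho^{t-1}$ and $e=e^t$.

\emph{Step 1: $J_t$ controls $\Phi_t$.} For $i\notin H_t$ we have $\rho_i^t=\rho_i$. For $i\in H_t$, equation \eqref{eq:mem} gives
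\begin{align*}
\rho_i^t&=(1-\theta)\rho_i+\theta\big(\nabla\varphi_i^t+(A^Tv^{t-1})_i\big)+(A^TQ_{H_t}e)_i\\
&=(1-\theta)\rho_i+(B_{H_t}e)_i-\theta\delta_i^t/\gamma_t .
\end{align*}
Convexity of the squared norm then shows that
\[
\|\rho_i^t\|^2\le(1-\theta)\Big\|\rho_i+\frac{(B_{H_t}e)_i}{1-\theta}\Big\|^2+\frac{\theta\|\delta_i^t\|^2}{\gamma_t^2}.
\]
Summing over $i$ and using $\theta<1/2$, we get $\|\rho^t\|^2\le R_t^{H_t}+\theta\|\delta^t\|^2/\gamma_t^2$. Also $u^t-v^t=(I-Q_{H_t})e$. Since $\theta=pq$ and $\omega_{t+1}^2\le\frac98\omega_t^2$,
\begin{equation}\label{eq:PhiJ}
\Phi_t\le J_t(H_t)+\frac{\omega_{t+1}^2}{5\omega_t^2}\|\delta^t\|^2\le\E J_t(H)+\frac14\|\delta^t\|^2 .
\end{equation}

\emph{Step 2: the average of $J_t$.} The vector with blocks $\nabla\ell_i^{t-1}+(A^Tu^t)_i$ is $\rho+A^Te$. Hence
\begin{equation}\label{eq:cancel}
\nabla\cN_t^H=(qP_H-I)(\rho+A^Te)-A^T(Q_H/p-I)e=(qP_H-I)\rho-B_He/p .
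\end{equation}
By Lemma~\ref{lem:geo}(c), the inner product of the last two vectors is a multiple of $\ip{\rho}{B_He}$, which has mean zero. Lemma~\ref{lem:geo} therefore gives
\begin{gather*}
\E\|\nabla\cN_t^H\|^2\le q\|\rho\|^2+\frac qp\|e\|^2,\qquad
\E R_t^H\le(1-p)\|\rho\|^2+\|e\|^2,\\
\E\|(I-Q_H)e\|^2=(1-p)\|e\|^2 .
\end{gather*}
Because $\E\cN_t^H=0$, the maximum in \eqref{eq:rule} has mean $M_{t-1}+\omega_t^2\,\E\|\nabla\cN_t^H\|^2/10$. Using $\omega_{t+1}^2\le(1+p/2)\omega_t^2$ and $\omega_t\le\bar\omega$, we obtain
\[
\E J_t(H)\le M_{t-1}+\frac{q\omega_t^2}{5p}\Big[\frac p2+\Big(1+\frac p2\Big)(1-p)\Big]\|\rho\|^2+\Big[\frac{q\bar\omega^2}{3p}+\frac p8(1-p)\Big]\|e\|^2 .
\]
The first bracket is at most $1$. Moreover, $q\Delta p^3\ge(1-1/\Delta)^3\ge2/3$, so
\[
\frac{q\bar\omega^2}{3p}=\frac1{24q\Delta p}\le\frac{p^2}{16}.
\]
The second bracket is thus at most $\frac p8(1-\frac p2)$. Since $e=(u^{t-1}-v^{t-1})+(u^t-u^{t-1})$,
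\[
\Big(1-\frac p2\Big)\|e\|^2\le\|u^{t-1}-v^{t-1}\|^2+\frac2p\|u^t-u^{t-1}\|^2 .
\]
We conclude that $\E J_t(H)\le\Phi_{t-1}+\frac14\|u^t-u^{t-1}\|^2$. Combining this with \eqref{eq:PhiJ} and summing over $t$ completes the proof.
\end{proof}

\section{Worst-case examples and arbitrary coupling matrices}\label{sec:lower}

\subsection{A resisting oracle for all four settings}

Let $\sigma=(\sigma_1,\dots,\sigma_{\bar N})$ be a sequence containing every block. A \emph{staircase} for $\sigma$ is a sequence of diagonal $(m+r)\times(m+r)$ matrices $0=\Lambda^0,\dots,\Lambda^{\bar N}=I$ in which step $k$ leaves all entries unchanged except entry $\sigma_k$, which does not decrease. For $\Lambda=\diag(X,U)$, split into primal and dual parts, define
\[
C(\Lambda)=UA-AX,\qquad\text{so that}\qquad[\Lambda,S]:=\Lambda S-S\Lambda=-\begin{bmatrix}0&C(\Lambda)^T\\C(\Lambda)&0\end{bmatrix}.
\]
A vector in $\R^{m+r}$ is \emph{primal} if it has the form $(x,0)$, and \emph{dual} if it has the form $(0,y)$. We call these the two \emph{sides}. Both $S$ and $[\Lambda,S]$ exchange them.

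\begin{proposition}\label{prop:resist}
For each primal block $i$, let $\Xi_i$ be a finite list of primal or dual vectors. Consider a method with budget $N$ and rate $\tau>0$, and assume one of the following:
\begin{enumerate}
\item[(i)] the method is for monotone inclusions;
\item[(ii)] the method is for convex problems and its order is prescribed;
\item[(iii)] the method is for convex problems and all listed vectors are primal.
\end{enumerate}
Then there are a sequence $\sigma$ with at most $N$ primal entries and a staircase for it such that
\begin{equation}\label{eq:tube}
\sum_{k:\,\sigma_k\le m}\ \sum_{\xi\in\Xi_{\sigma_k}}\Big(\|[\Lambda^{k-1},S]\xi\|^2+\|[\Lambda^k,S]\xi\|^2\Big)\le8\tau^2\sum_{k:\,\sigma_k\le m}\ \sum_{\xi\in\Xi_{\sigma_k}}\|\xi\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
We build the instance while the method runs, and let $\sigma$ be the resulting order.

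\emph{Step 1: coordinates.} A call to a primal block $i$ creates two coordinates labeled $\xi$ for each $\xi\in\Xi_i$. On the time line, one is placed just before the call and one just after it. A last coordinate $\infty$ follows all others. Let $\cC$ be the set of coordinates, and let $\Pi_k$ project $\R^{\cC}$ onto those placed before call $k$.

For $c\ne\infty$ with label $\xi_c$, define vectors in $\R^{m+r}$ by
\[
z_c=\xi_c+\zeta_c,\qquad a_c=-Sz_c ,
\]
where $\zeta_c$ lies on the side opposite to $\xi_c$ and is chosen in Step~4. Let $z_\infty=s\mathbf 1$ with $s>0$; the vector $a_\infty$ is also chosen in Step~4. Reading these vectors block by block gives $z_b,a_b\in\R^{\cC}$.

In cases (i) and (iii), call $c$ \emph{direct} for block $b$ if its label lies on the side of $b$, counting $\infty$ as primal. In case (ii), no coordinate is direct. For a pair $(y,w)$ of vectors in $\R^{\cC}$ attached to block $b$, obtain $(y^\sharp,w^\sharp)$ by exchanging $y_c$ and $w_c$ in every coordinate that is not direct for $b$.

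Apply this operation to $(z_b,a_b)$. In cases (i) and (iii), entry $c\ne\infty$ of $z_b^\sharp$ is $(\xi_c)_b$ or $-(S\xi_c)_b$, and so does not depend on $\zeta_c$. In case (ii), $\sigma$ is known beforehand, so the $\zeta_c$ can be fixed before the run. In every case, $\Pi_kz_b^\sharp$ is known when call $k$ must be answered.

\emph{Step 2: operators.} Let $\cK_b$ be the convex hull of $z_b^\sharp$ and of the points $\Pi_kz_b^\sharp$ with $\sigma_k=b$. Define
\[
w\in\cT_b(y)\quad\Longleftrightarrow\quad w^\sharp\text{ is a normal vector to }\cK_b\text{ at }y^\sharp\in\cK_b .
\]
The exchange is a linear bijection that preserves $\ip{y-y'}{w-w'}$. Hence $\cT_b$ is maximal monotone, as the normal cone operator is. In cases (ii) and (iii), either every coordinate is direct for $b$ or none is. Then $\cT_b$ is the subdifferential of the indicator function, or of the support function, of $\cK_b$.

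Suppose that call $k$ goes to $b$ with a point $\bar y=\Pi_k\bar y$. Solve $y+\gamma w=\bar y$ for the operator defined in the same way on the range of $\Pi_k$, using only the points $\Pi_lz_b^\sharp$ with $l\le k$ and $\sigma_l=b$. Every other generator of $\cK_b$ projects under $\Pi_k$ to $\Pi_kz_b^\sharp$. So $w^\sharp$ is normal to all of $\cK_b$, and $y=(I+\gamma\cT_b)^{-1}(\bar y)$. In the convex cases, the function value at $y$ is $0$ or $\ip wy$. The answer therefore depends only on data known at call $k$.

\emph{Step 3: embedding.} We take $n$ large and construct a linear isometry $V:\R^{\cC}\to\R^n$ during the run. When a call is made, the columns of $V$ for the coordinates it creates are chosen orthogonal to the earlier columns and to all query points so far, including the current one. Column $\infty$ is chosen last, orthogonal also to all blocks of the output $\hat z$.

The instance consists of the maximal monotone operators $V\cT_bV^T$, which in the convex cases are subdifferentials of the functions above composed with $V^T$. The answer to a query $y_0$ is
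\[
y_0-V\big(V^Ty_0-(I+\gamma\cT_b)^{-1}(V^Ty_0)\big).
\]
At call $k$ we have $V^Ty_0=\Pi_kV^Ty_0$. By Step~2, the answer can be given at that time, and it agrees with the final instance.

Finally, add to each operator the normal cone of a ball whose interior contains all returned points and all $Vz_b$. This changes no answer, and it preserves maximality and the subdifferential property. The domain becomes bounded, so \eqref{eq:incl} has a solution \cite[Chapters~21 and~25]{BC17}.

\emph{Step 4: the gap.} Set
\[
h_b=\min_{k:\,\sigma_k=b}\ \sum_{c\ne\infty\text{ after call }k}(z_c)_b(a_c)_b,\qquad(a_\infty)_b=-h_b/s .
\]
Then $\ip{a_b^\sharp}{z_b^\sharp-\Pi_kz_b^\sharp}\ge0$ whenever $\sigma_k=b$, and so $a_b\in\cT_b(z_b)$. The vector $a+Sz$ vanishes outside coordinate $\infty$, where $V^T\hat z$ is zero. Applying \eqref{eq:ratemon} at $(Vz,Va)$ gives
\begin{equation}\label{eq:hb}
\sum_bh_b=\ip{a+Sz}{V^T\hat z-z}\le\tau\Big(\sum_{c\ne\infty}\big(\|\xi_c\|^2+\|\zeta_c\|^2\big)+(m+r)s^2\Big).
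\end{equation}
If a block were never called, any $h_b$ would be admissible and \eqref{eq:hb} would fail. So $\sigma$ contains every block.

For a staircase, let $\Lambda(c)$ be its value at the position of coordinate $c$. The increments of entry $b$ form an arbitrary probability vector on the calls to $b$. Therefore
\[
\sum_bh_b=\min_\Lambda\sum_{c\ne\infty}\ip{z_c}{\Lambda(c)a_c}=\min_\Lambda\ -\sum_{c\ne\infty}\ip{\zeta_c}{[\Lambda(c),S]\xi_c},
\]
where the minima run over staircases. The tuples $([\Lambda(c),S]\xi_c)_{c\ne\infty}$ form a compact convex set. Let $\psi$ be its element of least norm, and choose $\zeta=-\psi/(2\tau)$. Then $\sum_bh_b\ge\|\psi\|^2/(2\tau)$. Neither $\sigma$ nor $\psi$ depends on $s$, so letting $s\to0$ in \eqref{eq:hb} gives $\|\psi\|^2\le4\tau^2\sum_{c\ne\infty}\|\xi_c\|^2$. This is \eqref{eq:tube}.
\end{proof}

As a first consequence, Theorem~\ref{thm:conv} is tight up to a constant.

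\begin{theorem}[Lower bound for adaptive orders]\label{thm:adlow}
For every $A$ and $N\ge1$, $\tca\ge\sum_i\|A_i\|/(4N)$.
\end{theorem}
\begin{proof}
Use case (iii), with $\Xi_i$ consisting of the unit vector $\xi$ of block $i$. If call $k$ raises entry $i$ by $\lambda$, then $\|[\Lambda^k,S]\xi-[\Lambda^{k-1},S]\xi\|=\lambda\|A_i\|$. The increments of each entry sum to one. So the at most $2N$ norms on the left of \eqref{eq:tube} sum to at least $\sum_i\|A_i\|$. By \eqref{eq:tube} and the Cauchy--Schwarz inequality, they sum to at most $\sqrt{2N}\sqrt{8\tau^2N}=4\tau N$.
\end{proof}

\subsection{Prescribed orders and monotone inclusions fail to achieve this rate}

In cases (i) and (ii), we may test with primal and dual vectors together. A \emph{probe of strength} $\kappa$ consists of vectors $x\in\R^m$ and $y\in\R^r$ of norm at most one, and a probability vector $\mu\in\R^m$, such that for every diagonal $\Lambda=\diag(X,U)$,
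\begin{equation}\label{eq:probe}
\kappa\dev(\Lambda)\le\|C(\Lambda)x\|+\|C(\Lambda)^Ty\|,\qquad\dev(\Lambda):=\sum_i\mu_i|X_{ii}-y^TUy| .
\end{equation}

\begin{proposition}\label{prop:pack}
Consider finitely many probes $(x^l,y^l,\mu^l)$ of strengths $\kappa_l$, and weights $\pi_l\ge0$ with $\sum_l\pi_l\mu_i^l\le1$ for all $i$. Then $\tcp$, $\tmp$, and $\tma$ are at least $\sum_l\pi_l\kappa_l/(16N)$.
\end{proposition}
\begin{proof}
We first show that, for any probe and any staircase,
\begin{equation}\label{eq:cross}
\sum_{k:\,\sigma_k\le m}\mu_{\sigma_k}\big(\dev(\Lambda^{k-1})+\dev(\Lambda^k)\big)\ge\frac12 .
\end{equation}
Fix a level $s\in(0,1)$. Let $w_k$ be the $\mu$-mass of the primal entries of $\Lambda^k$ that exceed $s$. Define
\[
d_k(s)=\sum_i\mu_i\,\big|\mathbf 1[X^k_{ii}>s]-\mathbf 1[y^TU^ky>s]\big| .
\]
Then $\dev(\Lambda^k)\ge\int_0^1d_k(s)\,ds$, and $d_k(s)$ equals either $w_k$ or $1-w_k$. A primal call does not change $U$, so the same alternative holds before and after it. Thus
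\[
d_{k-1}(s)+d_k(s)\ge2\min\{\bar w_k,1-\bar w_k\},\qquad\bar w_k=(w_{k-1}+w_k)/2 .
\]
The calls at which a primal entry crosses $s$ divide $[0,1]$ into intervals $[w_{k-1},w_k]$ of length $\mu_{\sigma_k}$. The midpoint rule overestimates the integral of a concave function, so
\[
\sum_{k:\,\sigma_k\le m}\mu_{\sigma_k}\big(d_{k-1}(s)+d_k(s)\big)\ge\int_0^12\min\{w,1-w\}\,dw=\frac12 .
\]
Integrating over $s$ proves \eqref{eq:cross}.

Now let $\Xi_i$ list the vectors $\sqrt{\pi_l\mu_i^l}\,(x^l,0)$ and $\sqrt{\pi_l\mu_i^l}\,(0,y^l)$ for all $l$. The right side of \eqref{eq:tube} is at most $16\tau^2N$. Multiply each norm on its left side by the corresponding factor $\sqrt{\pi_l\mu_i^l}$ and add. By \eqref{eq:probe} and \eqref{eq:cross}, the result is at least $\frac12\sum_l\pi_l\kappa_l$. The squares of the factors sum to at most $4N$, so by Cauchy--Schwarz the result is at most $\sqrt{4N}\sqrt{16\tau^2N}=8\tau N$.
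\end{proof}

Probes arise from a spectral gap in the following weak sense.

\begin{lemma}\label{lem:gap}
Let $\mu$ be a probability vector, $\beta>0$, and $\varepsilon\in(0,1]$. Suppose that
\[
Ax=\beta y,\qquad\|y\|=1,\qquad x_i(A^Ty)_i=\beta\mu_i,\qquad x_i^2\le\mu_i .
\]
Suppose also that $\|AXx\|^2\le(1-\varepsilon)\beta^2\sum_i\mu_iX_{ii}^2$ for every diagonal $X$ with $\sum_i\mu_iX_{ii}=0$. Then $(x,y,\mu)$ is a probe of strength $\varepsilon\beta/2$.
\end{lemma}
\begin{proof}
Adding a multiple of $I$ to $\Lambda$ changes neither side of \eqref{eq:probe}. So assume $\sum_i\mu_iX_{ii}=0$. Put $C=C(\Lambda)$, $h=Xx$, and $\varsigma^2=\sum_i\mu_iX_{ii}^2\ge\|h\|^2$. We have $XA^Ty=A^TUy-C^Ty$ and $\beta Uy=Cx+Ah$. Hence
\begin{align*}
\beta^2\varsigma^2=\beta\ip{XA^Ty}{h}&=\ip{Cx+Ah}{Ah}-\beta\ip{C^Ty}{h}\\
&\le(1-\varepsilon)\beta^2\varsigma^2+\beta\varsigma\big(\|Cx\|+\|C^Ty\|\big).
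\end{align*}
This gives $\varepsilon\beta\varsigma\le\|Cx\|+\|C^Ty\|$. In addition, $\beta\,y^TUy=y^TCx$. The claim follows from $\dev(\Lambda)\le\varsigma+|y^TUy|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The bounds on $\tca$ are Theorems~\ref{thm:conv} and~\ref{thm:adlow}, since $\|A_i\|=\sqrt\Delta$. For the other lower bounds, take $x=\mathbf 1/\sqrt m$, $y=\mathbf 1/\sqrt r$, and $\mu_i=1/m$. By Lemma~\ref{lem:geo}(a) and $rq=m\Delta$, the hypotheses of Lemma~\ref{lem:gap} hold with $\beta=\|A\|$ and $\varepsilon=1/2$. Proposition~\ref{prop:pack}, applied to this single probe with weight $m$, gives the bound $m\|A\|/(64N)$. The upper bound $2\|A\|/K$ follows from $\Gamma(A)\le m\|A\|$ and Theorem~\ref{thm:gen}, which is proved next.
\end{proof}

\subsection{Arbitrary matrices: periodic orders are nearly optimal}

A general matrix need not have a spectral gap. One can be created, at a logarithmic price, by changing the norm slightly.

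\begin{lemma}\label{lem:lp}
Let $I$ be a set of columns with $A_I\ne0$. There is a probe of strength $\|A_I\|/(4L_m)$ whose probability vector is supported on $I$.
\end{lemma}
\begin{proof}
Let $\varepsilon=1/(1+\ln m)$ and $s=2-\varepsilon$. Let $x$ maximize $\|Ax\|$ among vectors supported on $I$ with $\sum_i|x_i|^s=1$. Put $\beta=\|Ax\|$, $y=Ax/\beta$, and $\mu_i=|x_i|^s\ge x_i^2$. H\"older's inequality gives $\beta\ge m^{1/2-1/s}\|A_I\|\ge\|A_I\|/\sqrt{\mathrm e}$. By maximality, for diagonal $X$ and small real $t$,
\[
\|Ax+tAXx\|^2\le\beta^2\Big(\sum_i\mu_i(1+tX_{ii})^s\Big)^{2/s}.
\]
The terms of order $t$ give $x_i(A^Ty)_i=\beta\mu_i$. When $\sum_i\mu_iX_{ii}=0$, the terms of order $t^2$ give $\|AXx\|^2\le(s-1)\beta^2\sum_i\mu_iX_{ii}^2$. So Lemma~\ref{lem:gap} applies, and $\varepsilon\beta/2\ge\|A_I\|/(4L_m)$.
\end{proof}

\begin{proposition}[Periodic orders]\label{prop:periodic}
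Let $N_1,\dots,N_{m+r}$ be positive integers and let $A\ne0$. In both versions of the problem, some method with a prescribed order calls block $b$ exactly $N_b$ times and has rate $\|\diag(N_b)^{-1}S\|$.
\end{proposition}
\begin{proof}
Let $W$ be the reciprocal of the stated rate and put $\lambda_b=W/N_b$, so that $\|\diag(\lambda)S\|=1$. Call block $b$ at the times $(l-\frac12)\lambda_b$, $l=1,\dots,N_b$, breaking ties in a fixed way. Call $k$, made to $b=\sigma_k$, will produce a pair $a^k\in\cT_b(y^k)$. Define
\[
\Psi_0(z)=\|z\|^2,\qquad\Psi_k(z)=\Psi_{k-1}(z)-\lambda_b\ip{a^k+(Sz)_b}{y^k-z_b}.
\]
The quadratic part of $\Psi_{k-1}$ is $\|z\|^2+\ip{\Lambda Sz}{z}$, where $\Lambda_{bb}$ is $\lambda_b$ times the number of earlier calls to $b$. If call $k$ is made at time $s$, then $|\Lambda_{bb}-s|\le\lambda_b/2$ for all $b$. As $S$ is skew-symmetric, $\ip{\Lambda Sz}{z}=\ip{(\Lambda-sI)Sz}{z}\ge-\frac12\|z\|^2$. Thus $\Psi_{k-1}$ has a minimizer $\bar z$, and $\Psi_{k-1}(\bar z+h)\ge\min\Psi_{k-1}+\frac12\|h\|^2$.

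The method computes
\[
y^k=(I+\lambda_b\cT_b)^{-1}\big(\bar z_b-\lambda_b(S\bar z)_b\big),\qquad a^k=(\bar z_b-y^k)/\lambda_b-(S\bar z)_b .
\]
For $z=\bar z+h$, the vectors $\lambda_b(a^k+(Sz)_b)$ and $y^k-z_b$ add up to $\lambda_b(Sh)_b-h_b$. Since $S_{bb}=0$ and row $b$ of $\lambda_bS$ has norm at most one,
\[
\lambda_b\ip{a^k+(Sz)_b}{y^k-z_b}\le\tfrac14\|\lambda_b(Sh)_b-h_b\|^2\le\tfrac12\|h\|^2 .
\]
By induction, $\Psi_k\ge0$ for every $k$.

Output for each block the average of its points $y^k$. By convexity or monotonicity, $W$ times the left side of \eqref{eq:rate} or \eqref{eq:ratemon} is at most the sum of the terms subtracted from $\Psi_0(z)$. That sum is at most $\|z\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The bound on $\tca$ is Theorem~\ref{thm:adlow}. For the upper bound, fix $\nu>0$. Call primal block $i$ exactly $N_i=\lceil N\nu_i/(2\sum_l\nu_l)\rceil$ times, and each dual block $N$ times. Then $\sum_iN_i\le N/2+m\le N$. Proposition~\ref{prop:periodic} gives the rate
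\[
\|A\diag(N_i)^{-1}\|\le\frac2N\Big(\sum_l\nu_l\Big)\|A\diag(\nu)^{-1}\| .
\]
Now take the infimum over $\nu$.

For the lower bound, take one probe $(x^I,y^I,\mu^I)$ from Lemma~\ref{lem:lp} for each $I$ with $A_I\ne0$, and let $\kappa_I$ be its strength. Let $P>0$ be the maximum of $\sum_I\pi_I\kappa_I$ over the weights allowed in Proposition~\ref{prop:pack}. The three rates are at least $P/(16N)$. By linear programming duality, there is $\nu\ge0$ with $\sum_i\nu_i=P$ and $\sum_i\mu_i^I\nu_i\ge\kappa_I$ for all these $I$. In particular,
\[
\|A_I\|\le4L_m\max_{i\in I}\nu_i\qquad\text{for every nonempty }I .
\]
Put $\nu_i'=\max\{\nu_i,P/m\}$, so that $\sum_i\nu_i'\le2P$. The sets $I_l=\{i:2^{-l-1}P<\nu_i'\le2^{-l}P\}$, for $0\le l\le\log_2m$, partition the columns into at most $L_m$ classes. The columns of $A\diag(\nu')^{-1}$ in any one class form a matrix of norm at most $8L_m$. Hence $\|A\diag(\nu')^{-1}\|\le8L_m^{3/2}$, and $\Gamma(A)\le16L_m^{3/2}P$.
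\end{proof}

\subsection{Discussion: comparison between the settings}\label{sec:disc}

\paragraph{Where convexity enters.}
The dual output averages the recorded points $v^t$, whereas the subgradient inequalities for $g^*$ are taken at all the points $u^t$. This mismatch produces the cancellation in \eqref{eq:cancel}: the large term $(qP_H-I)A^Te$ is replaced by the sampling error $B_He/p$. Its price is a difference of function values in $\cN_t^H$, which has mean zero. A general monotone operator has no such values, and Theorem~\ref{thm:sep} shows that no other device can replace them there. With a prescribed order, the adversary knows the future calls, and can then use both sides of a probe while keeping the functions convex.

\paragraph{Counting all calls.}
Replace $A$ by $\Delta^{-1/2}[A\ \cdots\ A]$, with $\Delta$ copies, and let an iteration call all copies of the points of $H_t$. Lemma~\ref{lem:geo} and the probe in the proof of Theorem~\ref{thm:sep} carry over unchanged. So do the bound $17\|A\|/(\sqrt qK)$ for the adaptive method and the bound $\|A\|/(64K)$ for the other settings, where $K$ is the budget divided by the new number of columns. Each iteration $t\ge2$ now makes $q^5\Delta=r$ primal calls and $r$ dual calls, and the first makes more primal than dual calls. Counting every call therefore at most doubles the cost of the adaptive method, and the separation by a factor of order $\sqrt q$ remains.

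\paragraph{Scope.}
The separation concerns oracle calls. The rule \eqref{eq:rule} scans all hyperplanes, which takes polynomial time but is expensive, and our constants separate the rates only for very large $q$. The gain is also bounded. Choosing $\nu_i=\|A_i\|$ on the nonzero columns gives $\Gamma(A)\le\sqrt m\sum_i\|A_i\|$, so Theorem~\ref{thm:gen} implies $\tcp\le8\sqrt m\,\tca$ for every $A$ and $N\ge2m$.

\section{Conclusion}\label{sec:end}

In deterministic splitting with a known coupling matrix, update order can matter far more than the single iteration identified in \cite{NSJM25}. For the incidence matrices studied here, choosing the order from past answers improves the optimal worst-case gap by a factor of order $m^{1/12}$. For monotone inclusions, and for convex problems with a prescribed order, periodic orders are optimal up to $\mathcal O(\log^{3/2}m)$ for every matrix.

Several questions remain. The exponent of the largest possible gain from adaptivity lies between $1/12$ and $1/2$. We do not know a formula for $\tca$ for general $A$, or the correct power of the logarithm in Theorem~\ref{thm:gen}. It is also open whether a polynomial gain is possible when calls return proximal points without function values.

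\end{document}
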